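# Towards a Data-Independent Rank Condition for Feedforward Neural Networks: One Hidden Unit per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees for training neural networks require the Jacobian matrix on the $T$ training samples to have full rank. This is usually proved for samples fixed before the weights are drawn. This work determines the width at which a single choice of weights gives full rank on *every* set of $T$ distinct inputs in $\mathbb R^{n_0}$. For one hidden layer of Sigmoid, $\tanh$ or SoftPlus units, almost all weights have this property at width $(1+\eta)T+O(\eta^{-2}n_0\log^3T)$, whereas about $n_0T$ units were known to suffice. Topological lower bounds show that the threshold is $(1+o(1))T$ when $n_0\to\infty$ and $n_0\log^3T=o(T)$. The statement is false for the sine activation. As consequences, one initialisation of a rescaled network serves for exact learning of all datasets, and one gradient determines every batch of $B$ samples at the optimal width $(2+o(1))B$.

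**Index Terms.** Multilayer perceptrons (MLPs), Jacobian rank, exact learning, critical point analysis, Ax–Schanuel theorem.

## 1 Introduction

If the Jacobian matrix of an MLP has full column rank, the gradient of the loss vanishes only when every sample is fitted. Shen [1] built an analysis of MLP training on this observation. He wrote the Jacobian as a Khatri–Rao product, asked how to design a network so that this product has full rank, and used the same matrix to study the Generalised Gauss–Newton (GGN) algorithm. Full rank cannot hold at all weights, since it fails at zero. One can still ask for weights at which it holds whatever the samples are.

Most known results fix the samples first. For $T$ given distinct inputs, almost all weights of a network with $T$ hidden units give full rank [2, 3]. For generic inputs in $\mathbb R^{n_0}$, about $T/n_0$ units suffice [4]. Eigenvalue bounds for given separated inputs appear in [5]. In these results the exceptional weights depend on the samples. Hence they say nothing when the samples depend on the weights, as with data collected against a public initialisation, or with the inputs that trained lower layers feed to an upper layer.

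Statements that hold for all samples have been obtained by the dimension count of Sontag [6]. The best one that we know is due to Amir et al. [7]. It implies that $2\lceil T/2\rceil(n_0+1)+1$ generic analytic, non-polynomial hidden units give linearly independent outputs on any $T$ distinct inputs. Such a network has about $n_0^2T$ weights. A dual statement, uniform over non-degenerate weights when there are more samples than weights, is proved in [8]. In the other direction, the theory of regular maps [9, 10] shows that order $n_0T$ weights are necessary.

This leaves a gap of a factor $n_0$. The dimension count extracts one condition from each hidden unit, although each unit contributes $n_0+2$ rows to the Jacobian. For special samples these rows impose far fewer than $n_0$ conditions, and all such samples have to be controlled.

In this work, we close the gap for the Sigmoid, $\tanh$ and SoftPlus, with the sharp leading constant. The main step shows that samples which impose few conditions on the units have correspondingly few degrees of freedom. It combines Ax's theorem on exponentials [11] with a new rank bound for sums of rational functions.

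## 2 Learning with regular weights

We consider an MLP with $n_0$ inputs, $n_1$ hidden units and a scalar output. Biases are represented by a dummy unit, so an *input* is a vector in $\mathbb R^D$, $D:=n_0+1$, whose last entry is one. The network mapping is

$$F(\mathbf W,x):=b+\sum_{j=1}^{n_1}a_j\,\sigma(w_j^\top x),$$

where $\mathbf W$ collects $W_1:=[w_1,\dots,w_{n_1}]$, the $a_j$ and $b$. Throughout, $\Lambda:=\lceil\log_2(2T)\rceil$.

**Assumption 1.** Let $\varsigma(z):=1/(1+e^{-z})$. There are a non-constant real polynomial $Q$ and a number $\gamma>0$ such that $\sigma'(z)=Q(\varsigma(\gamma z))$.

The Sigmoid has $Q(u)=u(1-u)$ and the SoftPlus has $Q(u)=u$, both with $\gamma=1$. For $\tanh$, take $Q(u)=4u(1-u)$ and $\gamma=2$.

For inputs $X=[x_1,\dots,x_T]$, let $\mathbf P(\mathbf W,X)$ be the matrix with columns $\nabla_{\mathbf W}F(\mathbf W,x_i)$. The total loss $\mathcal J(\mathbf W):=\sum_iE(F(\mathbf W,x_i),y_i)$ has gradient $\mathbf P\varepsilon$, where $\varepsilon_i$ is the derivative of the error function $E$ at the $i$-th output.

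**Definition 1 (Regular weights).** The weights $\mathbf W$ are *$T$-regular* if $\operatorname{rank}\mathbf P(\mathbf W,X)=T$ for every choice of $T$ distinct inputs.

We first record which widths are necessary. Proofs not given in the text are in the appendices.

**Proposition 1.** *Let $n_0\ge2$ and $T\ge3$, let $\sigma$ be any $C^1$ function, and let $\mathbf W$ be $T$-regular. Then*

1. *$n_1\ge\frac{n_0}{n_0+4}(T-\Lambda)$;*
2. *$n_1>(n_0-1)\lfloor\log_3T\rfloor$;*
3. *if $\sigma=\sin$, then $2n_1+1\ge(n_0+1)\lfloor\sqrt{T/3}\rfloor$.*

**Remark 1.** Part 1 is a direct application of Chisholm's theorem [10]. By Part 3, a width of order $T$ is insufficient for the sine when $T\ll n_0^2$. Hence no argument based on analyticity alone can prove Theorem 1 below. Nor can an argument based on the output layer alone, since the hidden outputs and the constant are independent on all samples only if $n_1+1\ge(n_0+1)\lfloor T/2\rfloor$ [9].

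## 3 Rank analysis of MLP training

If $a_j\ne0$, the entries of $\mathbf P\varepsilon$ that belong to $w_j$ vanish exactly when

$$\sum_i\varepsilon_i\,\sigma'(w_j^\top x_i)\,x_i=0.\tag{1}$$

Our main result bounds the number of generic units that can satisfy Eq. (1) together.

**Theorem 1 (Data-independent rank condition).** *Let $\sigma$ satisfy Assumption 1, let $0<\eta\le1/2$, and let*

$$n_1\ge(1+\eta)T+40\,\eta^{-2}D\Lambda^3.\tag{2}$$

*Let $\mathcal N$ be the set of all $W_1$ for which some $T$ distinct inputs and some $\varepsilon\ne0$ satisfy Eq. (1) for every $j$. Then $\mathcal N$ has Lebesgue measure zero. In particular, $\mathbf W$ is $T$-regular whenever $W_1\notin\mathcal N$ and all $a_j\ne0$.*

Taking $\eta=(D\Lambda^3/T)^{1/3}$ and using Proposition 1, we obtain the threshold.

**Corollary 1.** *Under Assumption 1, let $n_0\to\infty$ with $n_0\log^3T=o(T)$, and fix $\delta>0$. Eventually, almost all weights are $T$-regular if $n_1\ge(1+\delta)T$, and no weights are $T$-regular if $n_1\le(1-\delta)T$.*

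**Remark 2.** For all $n_0\ge2$ and $T\ge3$, the minimal width lies between constant multiples of $T+n_0\log T$ and $T+n_0\log^3T$. In the regime of Corollary 1, the network has $(1+o(1))n_0T$ weights. By the bounds in Appendix A, no $C^1$ model of any depth improves on this asymptotically by more than a factor of two, and none improves on it at all if $n_0$ is a power of two.

The proof rests on two statements that do not mention networks. The first says that few generic projections can identify many points of a set. It extends, with weaker logarithms, a planar result of Matoušek, Přívětivý and Škovroň [12], and follows their approach through connected subgraphs.

**Proposition 2.** *Let the entries of $w_1,\dots,w_{n_1}\in\mathbb R^D$ be algebraically independent over $\mathbb Q$. Let $Y\subset\mathbb R^D$ with $2\le|Y|\le2T$, and let $0<\eta\le1/2$. There are at most $36\eta^{-2}D\Lambda^3$ indices $j$ for which more than $\eta|Y|$ points $p\in Y$ share the value $w_j^\top p$ with another point of $Y$.*

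The second is the rank bound. We write $\zeta^\alpha:=\prod_\nu\zeta_\nu^{\alpha_\nu}$.

**Proposition 3.** *Let $\mathcal C$ be a field of characteristic zero, and let $c\ge0$ be an integer. Let $\zeta_1,\dots,\zeta_\rho$ be non-zero elements of an extension field such that $\operatorname{trdeg}_{\mathcal C}\mathcal C(\zeta)\ge\rho-c$, and such that $\zeta^\alpha$ is transcendental over $\mathcal C$ for every $\alpha\in\mathbb Z^\rho\setminus\{0\}$.*

*Let $\alpha_1,\dots,\alpha_n\in\mathbb Z^\rho$, with $n\le T$, be non-zero and pairwise non-parallel. Let $h_1,\dots,h_n\in\mathcal C(Z)$ be non-constant rational functions with no pole at $0$ or $\infty$. If*

$$\sum_{i=1}^nh_i(\zeta^{\alpha_i})\,\alpha_i\in\mathcal C^\rho,\tag{3}$$

*then the $\alpha_i$ span a space of dimension at most $12c\Lambda^2$.*

Its proof repeatedly merges vectors in quotient spaces, an idea used for depth-three circuit identities in [13, 14].

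We now suppose that $\mathcal N$ is not a null set. For each $t\le T$, consider the triples $(W_1,X,\varepsilon)$ with $t$ distinct inputs and all $\varepsilon_i\neq0$ that satisfy Eq. (1) for all $j$. They form a real analytic subset of an open set, hence a countable union of analytic submanifolds. By Sard's theorem, the projection of one of these manifolds to $W_1$ is a submersion at some point. It therefore has an analytic section over an open ball $\Omega\subset\mathbb R^{D\times n_1}$.

We may thus regard the entries of $w_j$, $x_i$ and $\varepsilon_i$ as analytic functions on $\Omega$ that satisfy Eq. (1) identically. Let $\mathcal K$ be the field of fractions of the analytic functions on $\Omega$. For finite $A\subset\mathcal K$, let $\operatorname{rk}(A)$ be the dimension of the $\mathcal K$-span of their gradients, and put $\operatorname{rk}(A\mid A'):=\operatorname{rk}(A\cup A')-\operatorname{rk}(A')$. The number of conditions that the samples impose on the $j$-th unit is

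$$c_j:=D-\operatorname{rk}(w_j\mid X,\varepsilon).$$

Since $Dn_1=\operatorname{rk}(W_1)\le\operatorname{rk}(X,\varepsilon)+\sum_j\operatorname{rk}(w_j\mid X,\varepsilon)$, we have

$$\sum_{j=1}^{n_1}c_j\le\operatorname{rk}(X,\varepsilon).\tag{4}$$

We say that indices $i\ne k$ *collide* at unit $j$ if $w_j^\top x_i=\pm w_j^\top x_k$ in $\mathcal K$. The next proposition, which follows from Proposition 3 and Ax's theorem, bounds the degrees of freedom of each sample in terms of $c_j$.

**Proposition 4.** *For every $j$ we have $c_j\ge1$, and there is a set $A_j\subset\mathcal K$ with $|A_j|\le12D\Lambda^2c_j$ such that*

1. *if $i$ collides with no index at unit $j$, then $\operatorname{rk}(x_i,\varepsilon_i\mid A_j)\le c_j$;*
2. *if $i$ collides with $k$ at unit $j$, then $\operatorname{rk}(x_i,\varepsilon_i\mid A_j,x_k)\le c_j+1$.*

*Proof of Theorem 1.* Let $H:=\lfloor36\eta^{-2}D\Lambda^3\rfloor$. Let $J$ consist of $H+1$ units with the smallest values $c_j$, and let $c_*\ge1$ be the largest value in $J$. Then $\sum_jc_j\ge(n_1-H)c_*$.

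Let $R\subset\{1,\dots,t\}$ be non-empty. Apply Proposition 2 to $Y=\{\pm x_i:i\in R\}$, evaluated at a point of $\Omega$ with algebraically independent entries. These $2|R|$ points are distinct, because every input has last entry one. We obtain a unit $j\in J$ at which the set $R'$ of indices of $R$ that collide with another index of $R$ satisfies $|R'|\le\eta|R|$.

Start with $R=\{1,\dots,t\}$ and repeatedly replace $R$ by $R'$. After at most $\Lambda$ rounds, $R$ is empty. In each round we add to a list first the set $A_j$, and then the pairs $(x_i,\varepsilon_i)$ with $i\in R\setminus R'$.

In the first round, the removed indices collide with no index, so each raises the rank of the list by at most $c_*$. At most $\eta T$ indices are removed later. Each of them collides either with no index or with an index removed earlier, and so raises the rank by at most $2c_*$. Therefore

$$\operatorname{rk}(X,\varepsilon)\le c_*\big((1+\eta)T+12D\Lambda^3\big).$$

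By Eq. (4),

$$n_1\le(1+\eta)T+12D\Lambda^3+H\le(1+\eta)T+39\eta^{-2}D\Lambda^3.$$

This contradicts Eq. (2). ∎

## 4 Case studies

We apply Theorem 1 to critical points, to training algorithms and to the information contained in a gradient. Assumption 1 holds throughout.

### 4.1 Critical points of shallow and deep MLPs

Consider an MLP with $L$ layers and a scalar output. Suppose that the width $n_{L-1}$ of its last hidden layer satisfies Eq. (2) with $D=n_{L-2}+1$. Since Theorem 1 holds for all inputs of that layer, the lower layers need not be generic.

**Corollary 2.**

1. *Let $W_{L-1}\notin\mathcal N$, let all output weights be non-zero, and let the lower layers define any injective map. Then $\mathbf W$ is $T$-regular. If $\mathbf W$ is a critical point of $\mathcal J$ for some dataset with $T$ distinct inputs, and every stationary point of $E(\cdot,y)$ is a global minimum, then $\mathbf W$ is a global minimum of $\mathcal J$.*
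2. *Let an MLP with one hidden layer have weights $\mathbf W$ that are not $T$-regular. Then $\mathbf W$ is a suboptimal critical point of the squared loss for some dataset with $T$ distinct inputs.*

For one hidden layer, the suboptimal critical points of all datasets together thus form a null set above the threshold, and fill the whole weight space below it.

**Remark 3.** The lower layers are injective if their widths do not decrease, their weight matrices without the biases have full rank, and their activations are strictly monotone. The last two requirements correspond to Principles 3 and 4 of [1]. Moreover, Theorem 1 for the SoftPlus applies to the gated network $\sum_j\varsigma(w_j^\top x)\,v_j^\top x$ with frozen generic $w_j$. This network satisfies the rank condition of [1] for all trainable weights $v_j$ and all distinct samples.

### 4.2 Exact learning from a single initialisation

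The standard local arguments for lazy training [15] and for the Gauss–Newton method [16] now apply to all datasets at once.

**Corollary 3.** *Let $\mathbf W^0$ be $T$-regular, and let $\mathcal D$ be a compact set of datasets with $T$ distinct inputs. There is $\beta_0$ such that the following holds for every $\beta\ge\beta_0$ and every dataset in $\mathcal D$. If $\beta\big(F(\mathbf W,\cdot)-F(\mathbf W^0,\cdot)\big)$ is trained on the squared loss from $\mathbf W^0$, then gradient flow converges exponentially to an exact fit, and the GGN algorithm with unit step size converges quadratically to an exact fit.*

The width and $\mathbf W^0$ do not depend on $\mathcal D$, and in particular not on the separation of the inputs. The scale $\beta_0$ does, and we give no explicit bound for it.

### 4.3 Identifying a batch from its gradient

Training samples can often be recovered from a shared gradient [17], and a recovery algorithm for linearly independent inputs is analysed in [18]. Call a batch *unfitted* if it is non-empty, its inputs are distinct, and all its residuals at $\mathbf W$ are non-zero.

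**Corollary 4.** *The gradient of the squared loss at $\mathbf W$ distinguishes all unfitted batches of at most $B$ labelled samples if and only if $\mathbf W$ is $2B$-regular. If $n_0\to\infty$ and $n_0\log^3B=o(B)$, the threshold width for this property is $(2+o(1))B$.*

This is a uniqueness statement and does not provide an efficient recovery algorithm.

## 5 Conclusion

We have shown that about one generic hidden unit per sample makes the Jacobian of an MLP have full rank on all datasets simultaneously, and that fewer units cannot do so. The classical width $T$ is therefore also the threshold for the data-independent rank condition, once the derivatives in the hidden weights are used. The result is qualitative, as it gives no lower bound on the smallest singular value. The exact power of the logarithm, the threshold for vector outputs, and activations outside Assumption 1 remain open.

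## Appendix A. Regular maps, exponentials and valuations

**Regular maps.** A continuous map $\mathbb R^d\to\mathbb R^N$ is *$T$-regular* if it sends any $T$ distinct points to linearly independent vectors. Every such map has $N\ge(d+1)\lfloor T/2\rfloor$ [9]. If $d$ is a power of two, then $N\ge d(T-u)+u$, where $u$ is the number of ones in the binary expansion of $T$ [10].

**Ax's theorem** [11, Theorem 3]. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $\mathcal C$. Let $s_1,\dots,s_\rho$ be $\mathbb Q$-linearly independent modulo $\mathcal C$. Let $\zeta_\nu\ne0$ satisfy $\partial\zeta_\nu=\zeta_\nu\,\partial s_\nu$ for all $\partial\in\Delta$. Then

$$\operatorname{trdeg}_{\mathcal C}\mathcal C(s,\zeta)\ge\rho+\operatorname{rank}(\partial s_\nu)_{\partial\in\Delta,\ \nu\le\rho}.$$

**Valuations** [19]. Order $\mathbb Q^r$ by the sign of the last non-zero coordinate. Let $\tau_1,\dots,\tau_r$ be a transcendence basis of a field over a subfield $\mathcal C'$. There is a valuation $v$ with values in $\mathbb Q^r$, trivial on $\mathcal C'$, that sends $\tau_i$ to the $i$-th unit vector. It is obtained by extending the monomial valuation of $\mathcal C'(\tau)$. Non-zero elements algebraic over $\mathcal C'(\tau_1,\dots,\tau_i)$ have values in $\mathbb Q^i\times\{0\}$. A sum in which exactly one term has the smallest value is non-zero.

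## Appendix B. Proof of Proposition 1

Here we identify inputs with points of $\mathbb R^{n_0}$, and $\bar w_j$ denotes $w_j$ without its bias. Regularity means that no non-zero signed measure with at most $T$ atoms annihilates all components of $\nabla_{\mathbf W}F$. A convolution of non-zero finitely supported measures is non-zero, because their Fourier transforms are analytic.

(1) Choose a power of two $d$ with $n_0/2<d\le n_0$, and restrict the inputs to the first $d$ coordinates. At most $n_1(d+2)+1$ components of $\nabla_{\mathbf W}F$ are then non-zero. Since $1\le u\le\Lambda$, Chisholm's bound gives $n_1(d+2)\ge d(T-\Lambda)$. Finally, $d/(d+2)\ge n_0/(n_0+4)$.

(2) Let $k=\lfloor\log_3T\rfloor$ and suppose that $n_1\le(n_0-1)k$. Divide the units into $k$ groups of size at most $n_0-1$. Choose $v_l\ne0$ orthogonal to all $\bar w_j$ in group $l$. Each component of $\nabla_{\mathbf W}F$ is affine along some $v_l$. It is therefore annihilated by the convolution of the $k$ measures $\delta_0-2\delta_{v_l}+\delta_{2v_l}$, which has at most $3^k\le T$ atoms.

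(3) Let $k=\lfloor\sqrt{T/3}\rfloor$ and suppose that $2n_1+1<(n_0+1)k$. Then the map $x\mapsto(1,(\cos\bar w_j^\top x,\sin\bar w_j^\top x)_j)$ is not $2k$-regular. Hence some $\mu\ne0$ with at most $2k$ atoms has a Fourier transform that vanishes at $0$ and at all $\bar w_j$. The transform of $\mu*\mu$ vanishes at these points together with its gradient. Thus $\mu*\mu$ annihilates $\nabla_{\mathbf W}F$, and it has at most $k(2k+1)\le T$ atoms. ∎

## Appendix C. Proof of Proposition 2

Logarithms are to base two. Suppose that the indices $j=1,\dots,h$ have the stated property, with $h>36\eta^{-2}D\Lambda^3$. For $S\subset Y$, put

$$e_j(S):=|S|-|w_j^\top S|,\qquad e(S):=\sum_{j\le h}e_j(S),\qquad\lambda:=\frac{h\eta}{2\Lambda}.$$

Then $e(Y)>h\eta|Y|/2\ge\lambda|Y|\log|Y|$. Let $S$ be a minimal non-empty set with $e(S)>\lambda|S|\log|S|$. It has at least two points.

For a partition $\pi$ of $S$, define

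$$\Phi(\pi):=\sum_{B\in\pi}|B|\log\frac{|S|}{|B|},\qquad d_j(\pi):=e_j(S)-\sum_{B\in\pi}e_j(B).$$

If $\pi$ has more than one block, then $\Phi(\pi)\ge1$, and minimality of $S$ gives $\sum_jd_j(\pi)>\lambda\Phi(\pi)$.

Let $\pi\vee j$ be obtained by merging all blocks that share a value of $w_j^\top p$. For each value, mark one point with that value in each block where it occurs, except for one largest such block. This marks $d_j(\pi)$ points, and the block of each marked point at least doubles. Therefore

$$d_j(\pi)\le\Phi(\pi)-\Phi(\pi\vee j)\le\Phi(\pi).$$

Suppose that at most $\lambda/2$ indices have been used. They contribute at most $\lambda\Phi(\pi)/2$ to $\sum_jd_j(\pi)$. Hence some unused index has $d_j(\pi)>\eta\Phi(\pi)/(4\Lambda)$, and passing to $\pi\vee j$ multiplies $\Phi$ by at most $1-\eta/(4\Lambda)$.

The partition into singletons has $\Phi\le4^\Lambda$. So at most $\lceil8\Lambda^2/\eta\rceil\le9\Lambda^2/\eta$ such steps reach $\Phi<1$, that is, a single block. Since $9D\Lambda^2/\eta\le\lambda/2$, we can do this $D$ times with fresh indices. We obtain disjoint sets $J_1,\dots,J_D$ such that, for each $l$, the pairs $p,p'$ with $w_j^\top p=w_j^\top p'$ for some $j\in J_l$ form a connected graph on $S$.

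Fix $p_0\in S$. For parameters $u_j\in\mathbb R^D$, consider the linear system in unknowns $z_p\in\mathbb R^D$, $p\in S$, given by

$$z_{p_0}=0,\qquad u_j^\top(z_p-z_{p'})=0\quad\text{whenever }j\in\textstyle\bigcup_lJ_l\text{ and }w_j^\top p=w_j^\top p'.$$

If $u_j$ is the $l$-th unit vector for all $j\in J_l$, connectivity forces $z=0$. Thus some maximal minor of the system is a non-zero integer polynomial in $u$. By algebraic independence it does not vanish at $u=w$. But for $u=w$ the system has the non-zero solution $z_p=p-p_0$, a contradiction. ∎

## Appendix D. Proof of Proposition 3

For a subspace $V\subset\mathbb Q^\rho$, let $\mathcal L(V)$ be the set of lines in $\mathbb Q^\rho/V$ spanned by the vectors $\alpha_i\notin V$. We shall construct $V$ with $\mathcal L(V)=\emptyset$ and $\dim V\le12c\Lambda^2$.

**Step 1: the relation in a quotient.** Fix $V$, and let $\mathcal C'$ be generated over $\mathcal C$ by all $\zeta^f$ with $f\in V\cap\mathbb Z^\rho$. For $\lambda\in\mathcal L(V)$, choose $\beta_\lambda\in\mathbb Z^\rho$ such that every $\alpha_i$ spanning $\lambda$ has the form

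$$\alpha_i=q_i\beta_\lambda+f_i,\qquad q_i\in\mathbb Z\setminus\{0\},\quad f_i\in V\cap\mathbb Z^\rho.$$

Summing over these $i$, put

$$g_\lambda(Z):=\sum_iq_i\,h_i(\zeta^{f_i}Z^{q_i})\in\mathcal C'(Z).$$

This function has no pole at $0$ or $\infty$, while each summand has a pole elsewhere. If two summands $i\ne k$ had a common pole, then $\zeta^{q_kf_i-q_if_k}=\zeta^{q_k\alpha_i-q_i\alpha_k}$ would be algebraic over $\mathcal C$. This is excluded, since $\alpha_i$ and $\alpha_k$ are not parallel. Hence $g_\lambda$ is non-constant. By Eq. (3), every rational linear functional $\psi$ on $\mathbb Q^\rho/V$ satisfies

$$\sum_{\lambda\in\mathcal L(V)}\psi(\beta_\lambda)\,g_\lambda(\zeta^{\beta_\lambda})\in\mathcal C.\tag{5}$$

**Step 2: a chain of subspaces.** Call a line of $\mathcal L(V)$ *isolated modulo* a subspace $G$ if it is not contained in $G$ and no other line has the same image modulo $G$.

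*Claim.* For every sequence $\lambda_1,\dots,\lambda_k\in\mathcal L(V)$ there are subspaces $G_0\subset\dots\subset G_k$ and integers $e_i\ge0$, with $\sum_{i=0}^ke_i\le c$, such that

- $G_0$ is spanned by $e_0$ lines of $\mathcal L(V)$;
- $G_i$ is spanned by $G_{i-1}$, $\lambda_i$ and $e_i$ further lines of $\mathcal L(V)$;
- if $i\ge1$ and $e_i=0$, then $\lambda_i$ is not isolated modulo $G_{i-1}$.

To prove this, let $I$ be the set of $i$ for which $\zeta^{\beta_{\lambda_i}}$ is transcendental over the field generated by $\mathcal C'$ and its predecessors in the sequence. Put $r_i:=|I\cap\{1,\dots,i\}|$. List these monomials in order, and complete them with some of the $\zeta_\nu$ to a transcendence basis $\tau_1,\dots,\tau_r$ of $\mathcal C(\zeta)$ over $\mathcal C'$. Then $r\ge\rho-c-\dim V$.

Let $v$ be the valuation from Appendix A. The map $\alpha\mapsto v(\zeta^\alpha)$ induces a linear surjection $\mathbb Q^\rho/V\to\mathbb Q^r$, whose kernel has dimension at most $c$. Let $U_i$ be the preimage of $\mathbb Q^{r_i}\times\{0\}$, and let $G_i$ be the span of the lines of $\mathcal L(V)$ contained in $U_i$. Then $\lambda_i\subset G_i$, and $\lambda_i\subset G_{i-1}$ exactly when $i\notin I$. With $e_0:=\dim G_0$ and $e_i:=\dim G_i-\dim(G_{i-1}+\lambda_i)$, we get

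$$\sum_ie_i=\dim G_k-|I|\le c.$$

It remains to show that, for $i\in I$, some line other than $\lambda_i$ lies in $U_i$ but not in $U_{i-1}$. If $e_i=0$, such a line has the same image as $\lambda_i$ modulo $G_{i-1}$.

In Eq. (5), choose $\psi$ with $\psi(U_{i-1})=0$ and $\psi(\beta_{\lambda_i})=1$. Only lines outside $U_{i-1}$ contribute, and these have $v(\zeta^{\beta_\lambda})\ne0$. Let $b_\lambda\in\mathcal C'$ be $g_\lambda(0)$ if this value is positive, and $g_\lambda(\infty)$ if it is negative. As $g_\lambda$ is non-constant, the value of $g_\lambda(\zeta^{\beta_\lambda})-b_\lambda$ is a positive integer multiple of $|v(\zeta^{\beta_\lambda})|$. The sum

$$\sum_{\lambda\not\subset U_{i-1}}\psi(\beta_\lambda)\big(g_\lambda(\zeta^{\beta_\lambda})-b_\lambda\big)$$

lies in $\mathcal C'$ and its terms have positive value, so it is zero. A term with $\lambda\not\subset U_i$ has larger value than the term of $\lambda_i$. Hence a second line must lie in $U_i$ but not in $U_{i-1}$. This proves the claim.

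**Step 3: merging lines.** If $c=0$, the claim with $k=1$ shows that $\mathcal L(0)$ is empty, since every line is isolated modulo $0$. Now let $c\ge1$, $k:=3c\Lambda$ and $m:=|\mathcal L(V)|\ge1$. We show that there is a subspace $G$ with $\dim G\le k+c$ modulo which at least half of the lines are not isolated.

If $m\le k$, take the span of all lines. Otherwise, suppose that no such $G$ exists, and draw $\lambda_1,\dots,\lambda_k$ independently and uniformly from $\mathcal L(V)$. A *pattern* specifies the at most $c$ further lines in the claim, together with their positions in $\{0,\dots,k\}$. The number of patterns is at most

$$((k+1)m+1)^c\le(2T^2)^c\le2^{c(2\Lambda-1)}.$$

For a fixed pattern, $G_{i-1}$ is determined by $\lambda_1,\dots,\lambda_{i-1}$ and has dimension at most $k+c$. Conditionally on the past, $\lambda_i$ is therefore non-isolated with probability less than $1/2$. At least $k-c$ steps have $e_i=0$, so the pattern satisfies the claim with probability at most $2^{-c(3\Lambda-1)}$. The sum over all patterns is less than one, which contradicts the claim.

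Replace $V$ by the preimage of $G$. This raises $\dim V$ by at most $4c\Lambda$ and leaves at most $3m/4$ lines. Starting from $V=0$, no line remains after $3\Lambda$ rounds, because $(3/4)^{3\Lambda}T<1$. ∎

## Appendix E. Proof of Proposition 4

By rescaling the weights, we assume $\gamma=1$. Then $\sigma'(z)=R(e^z)$, where $R(Z):=Q(Z/(1+Z))$ has no pole at $0$ or $\infty$.

Let $\Delta$ be the set of vector fields with coefficients in $\mathcal K$ that annihilate all entries of $X$ and $\varepsilon$. Let $\mathcal C\subset\mathcal K$ be their common field of constants. It is relatively algebraically closed in $\mathcal K$. Fix $j$, and write $w=w_j$ and $c=c_j$. By linear duality, $\operatorname{rank}(\partial w)_{\partial\in\Delta}=D-c$. Put

$$K:=\{u\in\mathcal C^D:w^\top u\in\mathcal C\},\qquad\kappa:=\dim_{\mathcal C}K,\qquad c':=c-\kappa.$$

Every $\partial w$ is orthogonal to $K$, so $c'\ge0$.

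Let $\ell_i:=w^\top x_i$. The $\ell_i$ generate a free abelian subgroup of $\mathcal K/\mathcal C$. Choose integer combinations $s_1,\dots,s_\rho$ of them that represent a basis, and put $\zeta_\nu:=e^{s_\nu}$. Then

$$\ell_i=\alpha_i^\top s+r_i,\qquad\sigma'(\ell_i)=R(e^{r_i}\zeta^{\alpha_i}),$$

where $\alpha_i\in\mathbb Z^\rho$, and $r_i$ and $e^{r_i}$ are analytic functions in $\mathcal C$. For $\alpha\ne0$, the monomial $\zeta^\alpha$ is not in $\mathcal C$, and hence is transcendental over $\mathcal C$.

**Step 1: the exponentials satisfy few relations.** In $\mathcal K/\mathcal C$, the entries of $w$ span a $\mathcal C$-space of dimension $D-\kappa$. Let $p$ be the dimension of the subspace spanned by the $s_\nu$. Completing a basis gives

$$D-c\le\operatorname{rank}(\partial s)_{\partial\in\Delta}+(D-\kappa-p),$$

that is, $\operatorname{rank}(\partial s)\ge p-c'$. Moreover, $\operatorname{trdeg}_{\mathcal C}\mathcal C(s)\le p$. Ax's theorem now yields

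$$\operatorname{trdeg}_{\mathcal C}\mathcal C(\zeta)\ge\rho-c'.\tag{6}$$

**Step 2: a relation among the integer vectors.** We show that

$$g:=\sum_i\varepsilon_i\,\sigma'(\ell_i)\,\alpha_i\in\mathcal C^\rho.\tag{7}$$

Let $\mathbb F:=\mathcal C(s,\zeta)$, and let $\mathrm{Der}$ be the $\mathbb F$-space of its $\mathcal C$-derivations. This space has dimension $\operatorname{trdeg}_{\mathcal C}\mathbb F$. Define linear maps from $\mathrm{Der}$ to $\mathbb F^\rho$ by

$$\theta(\partial):=(\partial\zeta_\nu/\zeta_\nu)_\nu,\qquad\omega(\partial):=\theta(\partial)-\partial s.$$

Kernels commute with extension of scalars, so the restriction to $\mathbb F$ of any element of $\Delta$ is a $\mathcal K$-linear combination of elements of $\ker\omega$. Hence the common constants of $\ker\omega$ in $\mathbb F$ are exactly $\mathcal C$. An element of $\ker\omega$ is determined by its values on $s$. Ax's theorem, applied to $\ker\omega$, therefore gives $\dim\mathrm{Der}\ge\rho+\dim\ker\omega$. Thus $\omega$ is surjective.

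For $\partial\in\mathrm{Der}$, the chain rule gives $\partial g=M\theta(\partial)$, with the symmetric matrix $M:=\sum_i\varepsilon_i\sigma''(\ell_i)\alpha_i\alpha_i^\top$. Take any $\partial'\in\mathrm{Der}$, and extend it to a derivation of $\mathcal K$. Apply $\partial$ to Eq. (1) and take the inner product with $\partial'w$. Since $(\partial'w)^\top x_i=\partial'\ell_i=\alpha_i^\top\partial's$, we obtain

$$(\partial g)^\top\partial's=0\qquad\text{for all }\partial,\partial'\in\mathrm{Der}.$$

For $\partial\in\ker\omega$ and every $\partial'$, it follows that

$$(\partial g)^\top\omega(\partial')=\theta(\partial)^\top M\theta(\partial')=(\partial s)^\top\partial'g=0.$$

As $\omega$ is surjective, $\partial g=0$ for all $\partial\in\ker\omega$. This proves Eq. (7).

**Step 3: active lines.** Group the non-zero $\alpha_i$ by the lines they span. For such a line $\lambda$ with primitive generator $\alpha_\lambda$, write $\alpha_i=q_i\alpha_\lambda$ and put

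$$h_\lambda(Z):=\sum_{i:\ 0\neq\alpha_i\in\lambda}\varepsilon_iq_i\,R(e^{r_i}Z^{q_i})\in\mathcal C(Z).$$

Then $g=\sum_\lambda h_\lambda(\zeta^{\alpha_\lambda})\alpha_\lambda$. Call $\lambda$ *active* if $h_\lambda$ is non-constant. By Eqs. (6) and (7) and Proposition 3, the active lines span a space of dimension at most $12c'\Lambda^2$.

If $\alpha_i\ne0$ and $i$ collides with no index, then its line is active. We use the classical argument of the nearest pole, as in [20]. Suppose that $h_\lambda$ is constant. Evaluate it at a point of $\Omega$ where $(q_k,r_k)\ne\pm(q_i,r_i)$ for all other indices $k$ of the line. Such a point exists because $i$ does not collide. Then

$$z\mapsto\sum_k\varepsilon_kq_k\,Q(\varsigma(q_kz+r_k))$$

is a constant meromorphic function on $\mathbb C$, with all $r_k$ real.

Group its terms by the pair $(q_k,r_k)$ up to sign. Since $\varsigma(-z)=1-\varsigma(z)$, each group is a polynomial in a single function $\varsigma(qz+r)$. The group of $i$ is non-constant. Among the non-constant groups, take one with the largest $|q|$. It has a pole at $z=(\pi\sqrt{-1}-r)/q$. Another non-constant group $(q',r')$ has a pole there only if $q'/q$ is an odd integer and $r'=rq'/q$. This forces $(q',r')=\pm(q,r)$. The pole is therefore not cancelled, a contradiction.

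**Step 4: counting.** Choose at most $12c'\Lambda^2$ indices whose vectors $\alpha_k$ form a basis of the span of the active lines. Let $A_j$ consist of the entries of the corresponding $x_k$ and of a basis of $K$. Then $|A_j|\le D(\kappa+12c'\Lambda^2)\le12D\Lambda^2c$.

Suppose that $i$ collides with no index. By Step 3, $\alpha_i$ is a rational combination of the chosen $\alpha_k$. Hence $x_i$ is the same combination of the chosen $x_k$, plus an element of $K$. That element has $\kappa$ coordinates in the basis of $K$, so

$$\operatorname{rk}(x_i,\varepsilon_i\mid A_j)\le\kappa+1.$$

This is at most $c$ if $c'\ge1$. If $c'=0$, there are no active lines and $x_i\in K$. The last entry of $x_i$ is one, which determines one of the $\kappa$ coordinates from the others and $A_j$. The bound then improves to $\kappa=c$. This proves Part 1.

If $i$ collides with $k$, then $x_i\mp x_k\in K$, which proves Part 2.

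Finally, if $c=0$, then $K=0$ and $c'=0$. The two cases above give $x_i=0$ or $x_i=\pm x_k$. Both are impossible for distinct inputs, so $c\ge1$. ∎

## Appendix F. Proofs of Corollaries 2, 3 and 4

*Corollary 2.* (1) Distinct inputs remain distinct at layer $L-2$. By Theorem 1, the rows of $\mathbf P$ that belong to $W_{L-1}$ have rank $T$. So $\mathbf P\varepsilon=0$ forces $\varepsilon=0$, and each summand of $\mathcal J$ is minimal.

(2) Choose $X$ and $\varepsilon\ne0$ with $\mathbf P\varepsilon=0$. Let $f$ be the vector of outputs, and set $y:=f-s\varepsilon$ with $s>0$. Then $\mathbf W$ is a critical point. The rows of the output layer give $\varepsilon^\top f=0$. Since $\sigma$ is not a polynomial, the outputs of single units span $\mathbb R^T$ [21]. Hence other weights give an output vector $f'$ with $\varepsilon^\top f'<0$. For large $s$,

$$\|f'-y\|^2-\|f-y\|^2=\|f'-f\|^2+2s\,\varepsilon^\top f'<0.\qquad∎$$

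*Corollary 3.* By compactness, there are $r,s,M>0$ such that, on the ball of radius $r$ around $\mathbf W^0$ and for all datasets in $\mathcal D$, the matrix $\mathbf P$ is $M$-Lipschitz and has smallest singular value at least $s$. Put $e:=F(\mathbf W,X)-F(\mathbf W^0,X)-y/\beta$. For large $\beta$, its initial value satisfies $\|e_0\|<\min\{rs/2,\ s^2/M\}$ uniformly on $\mathcal D$.

After rescaling time, gradient flow is $\dot{\mathbf W}=-\mathbf Pe$. Inside the ball,

$$\tfrac{d}{dt}\|e\|=-\|\mathbf Pe\|^2/\|e\|\le-s\|\dot{\mathbf W}\|\le-s^2\|e\|.$$

So the path has length less than $r$, and $e$ decays exponentially.

The GGN step $-\mathbf P(\mathbf P^\top\mathbf P)^{-1}e$ has norm at most $\|e\|/s$. The next residual has norm at most $M\|e\|^2/(2s^2)\le\|e\|/2$. The steps therefore sum to less than $r$, and the convergence is quadratic. ∎

*Corollary 4.* Up to a constant factor, the gradient is the integral of $\nabla_{\mathbf W}F$ against the measure $\sum_i(F(\mathbf W,x_i)-y_i)\delta_{x_i}$. This measure determines an unfitted batch, up to its order. The difference of two such measures has at most $2B$ atoms, so $2B$-regularity implies uniqueness.

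Conversely, let a non-zero measure with at most $2B$ atoms annihilate $\nabla_{\mathbf W}F$. It has at least two atoms, because one component of $\nabla_{\mathbf W}F$ is the constant one. Write it as the difference of two non-zero measures with disjoint supports of size at most $B$. These define two different unfitted batches with the same gradient. The threshold follows from Corollary 1. ∎

## References

[1] H. Shen, "Towards a mathematical understanding of the difficulty in learning with feedforward neural networks," arXiv:1611.05827, 2016.

[2] Y. Ito, "Nonlinearity creates linear independence," *Advances in Computational Mathematics*, vol. 5, 1996.

[3] Q. Nguyen and M. Hein, "The loss surface of deep and wide neural networks," in *ICML*, 2017.

[4] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," *SIAM Journal on Mathematics of Data Science*, vol. 6, 2024.

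[5] K. Karhadkar, M. Murray, and G. Montúfar, "Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension," in *NeurIPS*, 2024.

[6] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[7] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *NeurIPS*, 2023.

[8] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867, 2026.

[9] V. G. Boltyanskii, S. S. Ryshkov, and Yu. A. Shashkin, "On $k$-regular embeddings and their applications to the theory of approximation of functions," *Uspekhi Matematicheskikh Nauk*, vol. 15, 1960.

[10] M. E. Chisholm, "$k$-regular mappings of $2^n$-dimensional Euclidean space," *Proceedings of the American Mathematical Society*, vol. 74, 1979.

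[11] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, 1971.

[12] J. Matoušek, A. Přívětivý, and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM Journal on Discrete Mathematics*, vol. 22, 2008.

[13] Z. Dvir and A. Shpilka, "Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits," *SIAM Journal on Computing*, vol. 36, 2007.

[14] N. Saxena and C. Seshadhri, "An almost optimal rank bound for depth-3 identities," *SIAM Journal on Computing*, vol. 40, 2011.

[15] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *NeurIPS*, 2019.

[16] A. Ben-Israel, "A Newton–Raphson method for the solution of systems of equations," *Journal of Mathematical Analysis and Applications*, vol. 15, 1966.

[17] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," in *NeurIPS*, 2019.

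[18] Z. Wang, J. D. Lee, and Q. Lei, "Reconstructing training data from model gradient, provably," in *AISTATS*, 2023.

[19] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.

[20] C. Fefferman, "Reconstructing a neural net from its output," *Revista Matemática Iberoamericana*, vol. 10, 1994.

[21] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.
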